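# A short proof of efficiency and robustness for separable effects in continuous time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Separable effects divide the effect of a treatment on a cumulative incidence into a part that acts through a competing event and a part that does not. Martinussen and Stensrud found the nonparametric efficient influence function of these effects in continuous time, and showed that the resulting one-step estimator is multiply robust. We deduce both results from one exact identity for right-censored data, which is proved by the product rule. Robustness can be read off the identity. The influence function follows from the same identity and an elementary inequality, with no martingale theory, no decomposition of the tangent space and no differentiation under an integral. The argument needs no uniform bounds on hazards or weights, and it shows that finite variance is necessary and sufficient for pathwise differentiability. We also correct a martingale representation in the original preprint.

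## 1 Introduction

A treatment that changes the rate of a competing event also changes how many individuals remain at risk of the event of interest. A contrast of cumulative incidences therefore mixes two mechanisms. The separable effects of Stensrud et al. (2022) distinguish them by imagining a trial in which two components of the treatment, one for each event, are assigned separately.

Martinussen and Stensrud (2020), hereafter MS, obtained the efficient influence function of these effects in continuous time and established its robustness. Their derivation passes through six successive functionals of the uncensored data. Censoring is then introduced through a formula of Tsiatis (2006) and a lemma of Lu and Tsiatis (2008). Robustness is a further calculation, carried out case by case.

The result has since been extended to illness-death models (Deng et al., 2023; Breum et al., 2024), to general multi-state models (Deng et al., 2026a) and to settings with a mediator (Deng et al., 2026b). The closest of these to the present work is Deng et al. (2026a). They write each term of the influence function as a weight times a change in risk, and they state robustness in terms of the hazards that enter each weight. We use the same form. Their derivation factorizes the likelihood, splits the tangent space into orthogonal components using counting process martingales, and assumes uniformly bounded weights. Robustness is a second theorem with its own proof.

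Here we compute a single quantity, the bias of the estimating function at an arbitrary working value. It is a sum of two products of errors, which gives robustness. We then take the true law as the working value and let the data come from a perturbed law. The bias is at most an explicit integral of two exponentials, which is of second order, and this gives the influence function.

Two of the ideas involved are known. The identity is of Duhamel type (Gill and Johansen, 1990). Westling et al. (2024) give its analogue for a treatment-specific survival curve, after deriving the influence function by a separate differentiation. The idea of reading an influence function off an expansion with a second-order remainder appears in Kennedy et al. (2023), and Martin et al. (2026) use it for survival data in discrete time, differentiating the remainder under regularity conditions. Our contribution is to reduce the whole theorem to one application of the product rule and a bound on the remainder that does not depend on the law of the data. This bound replaces both the differentiation and the conditions needed to justify it.

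Section 2 sets up the problem. Section 3 states the results for the direct effect, including a correction to one formula of MS. Section 4 treats fitted working models, Section 5 gives the indirect effect, and Section 6 concludes. The complete proof of the two theorems is in Appendices A.1–A.3. All references to MS are to the arXiv version of August 2020; we have not compared the journal version.

## 2 Data structure and notation

Let $A\in\{0,1\}$ be the treatment, $W$ the baseline covariates, $T$ the event time and $\epsilon\in\{1,2\}$ its cause, with cause 1 of interest. The censoring time $C$ is independent of $(T,\epsilon)$ given $(A,W)$. The data are independent copies of $D=(\tilde T,\Delta\epsilon,A,W)$, where $\tilde T=T\wedge C$ and $\Delta=I(T\le C)$. Put $Y(s)=I(\tilde T\ge s)$ and $N_j(s)=I(\tilde T\le s,\Delta\epsilon=j)$. The horizon $t$ is fixed throughout.

### 2.1 The statistical model

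Write $G=(\Lambda_1,\Lambda_2,\pi,\Lambda_C)$ for the two cumulative cause-specific hazards, the propensity score and the cumulative censoring hazard. As in MS, we number these components (i)–(iv) and put $K_C=e^{-\Lambda_C}$. For $s\le t$ and $j=1,2$,

$$
y(s|a,W):=P(\tilde T\ge s,A=a\mid W)=\pi(a|W)\,e^{-(\Lambda_1+\Lambda_2+\Lambda_C)(s|a,W)}, \tag{1}
$$

$$
P(\tilde T\in ds,\ \Delta\epsilon=j,\ A=a\mid W)=y(s|a,W)\,d\Lambda_j(s|a,W). \tag{2}
$$

The model $\mathcal M$ consists of all laws $P$ of $D$ under which $\tilde T$ has a conditional density on $[0,t]$ given $(A,W)$, and $y(t|a,W)>0$ almost surely for $a=0,1$. Thus hazards exist and the denominators in the formulas of MS are positive. They need not be bounded away from zero.

For any such law, (2) and its analogue for censoring define the three hazards, and (1) follows from $dy=-y\,d(\Lambda_1+\Lambda_2+\Lambda_C)$. Independent latent times with these hazards reproduce the law up to time $t$, so independent censoring is no further restriction (Tsiatis, 1975). Uncensored data are the case $\Lambda_C=0$, and all the proofs apply unchanged to that model.

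A *working value* $G^*$ is any quadruple of the same kind. Its cumulative hazards are finite, continuous and nondecreasing on $[0,t]$ and start at zero, and $0<\pi^*<1$. A star on any quantity means that it is computed from $G^*$.

### 2.2 The separable effects

For $a_1,a_2\in\{0,1\}$, which MS call $a_Y$ and $a_D$, let

$$
P_1(t,a_1,a_2,W)=\int_0^t e^{-\Lambda_1(s|a_1,W)-\Lambda_2(s|a_2,W)}\,d\Lambda_1(s|a_1,W),
\qquad
\theta_{a_1a_2}(P)=E\{P_1(t,a_1,a_2,W)\}. \tag{3}
$$

Under the identifiability conditions in Section 2.3 of MS, $\theta_{a_1a_2}$ is the risk of cause 1 by time $t$ when the treatment components are set to $a_1$ and $a_2$. Those conditions matter only for interpretation and are not used below.

The separable direct effect is $\delta_1(t,1)=\theta_{11}-\theta_{01}$, with conditional version $\delta_1(t,1,W)$. The separable indirect effect is $\theta_{01}-\theta_{00}$. It is therefore enough to study one $\theta=\theta_{a_1a_2}$.

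### 2.3 Functionals of the observed data

Fix $(a_1,a_2)$ and suppress $W$. Let $H_j(s)=\Lambda_j(s|a_j,W)$, $H=H_1+H_2$, $S=e^{-H}$ and $y_j(s)=y(s|a_j,W)$. Define

$$
V(s)=\frac1{S(s)}\int_s^t S\,dH_1,\qquad c_1=1-V,\qquad c_2=-V,\qquad \omega_j=\frac{S}{y_j}. \tag{4}
$$

In the hypothetical trial, $V(s)$ is the remaining risk of an individual who is event-free at $s$, and $c_j(s)$ is the change in that risk if cause $j$ occurs at $s$. We have $V(0)=P_1(t,a_1,a_2,W)$ and $V(t)=0$. Since $\int_s^tS\,dH\le S(s)$, we also have $0\le V\le1$ and $|c_j|\le1$.

The weight $\omega_j$ converts the observed risk set of arm $a_j$ into the risk set of the hypothetical trial. By (1), with $k=3-j$ denoting the other cause,

$$
\omega_j(s)=\frac{e^{\Lambda_k(s|a_j,W)-\Lambda_k(s|a_k,W)}}{\pi(a_j|W)\,K_C(s|a_j,W)}. \tag{5}
$$

In particular, $\omega_j$ does not involve $\Lambda_j$.

## 3 The efficient influence function of the separable direct effect

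We use the same submodels as MS, namely $dP_v=(1+vg)\,dP$ with $E\{g(D)\}=0$. The score $g$ is bounded, as it must be if $P_v$ is to be a probability law for small $v$ of both signs. An influence function is a square-integrable, mean-zero function $\psi$ such that the derivative of $\theta(P_v)$ at $v=0$ is $E(\psi g)$ for every such $g$. These scores are dense among the square-integrable functions with mean zero, so an influence function is automatically the efficient one (van der Vaart, 1998, Section 25.3).

Define

$$
U(D,G)=V(0)+\sum_{j=1}^2 I(A=a_j)\int_0^t c_j\,\omega_j\,(dN_j-Y\,dH_j), \tag{6}
$$

and write $U_{a_1a_2}$ when the treatment levels need to be shown.

**Theorem 1.** *Let $P\in\mathcal M$. The function $\psi=U(D,G)-\theta(P)$ is integrable with mean zero, and for every bounded mean-zero $g$,*

$$
\theta(P_v)=\theta(P)+v\,E(\psi g)+O(v^2). \tag{7}
$$

*If $E\psi^2<\infty$, then $\psi$ is the efficient influence function of $\theta$. Otherwise $\theta$ has no influence function at $P$. The same holds for a difference of two such parameters, with $\psi$ the difference of the corresponding functions.*

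For example, the variance is finite if $y(t|a,W)\ge\eta>0$ for both arms, since then $|U-V(0)|\le2/\eta$.

To write out the result for the direct effect, put

$$
\gamma=\frac{2A-1}{\pi(A|W)},\qquad S_a(s)=P(T>s\mid A=a,W),\qquad Z_a(s)=e^{\Lambda_2(s|a,W)-\Lambda_2(s|1,W)},
$$

$$
Q_{ab}(s)=P_1(t,a,b,W)-P_1(s,a,b,W),\qquad dM_j(s)=dN_j(s)-Y(s)\,d\Lambda_j(s|A,W).
$$

Because $SV=Q_{a_1a_2}$, the efficient influence function $U_{11}-U_{01}-\delta_1(t,1)$ equals

$$
\psi(t,D)=\sum_{j=1}^2\int_0^t\frac{h_j(s)}{K_C(s|A,W)}\,dM_j(s)+\delta_1(t,1,W)-\delta_1(t,1), \tag{8}
$$

where

$$
h_1=\gamma\Big(Z_A-\frac{Q_{A1}}{S_A}\Big),\qquad h_2=\gamma\,\frac{Q_{01}-Q_{A1}}{S_A}. \tag{9}
$$

Appendix A.4 checks that (8) agrees with the two basic expressions of MS. Without censoring it equals

$$
\tilde\psi=\gamma\Big\{\int_0^tZ_A\,dN_1-P_1(t,A,1,W)+\int_0^t\frac{Q_{01}}{S_A}\,dM_2\Big\}+\delta_1(t,1,W)-\delta_1(t,1), \tag{10}
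$$

which is the first formula for the influence function in their Section 3. With censoring it equals their formula (4),

$$
\frac{\Delta\,\tilde\psi}{K_C(T|A,W)}+\int_0^\infty\frac{E(\tilde\psi\mid T>s,A,W)}{K_C(s|A,W)}\,dM_C(s). \tag{11}
$$

Here $\tilde\psi$ is evaluated at the uncensored data, and $M_C$ is defined like $M_j$, with censoring as the event.

**A correction.** The martingale representations (3) and (6) of MS have $Z_AQ_{AA}$ in the two places where (9) has $Q_{A1}$. With $F_1$ the conditional cumulative incidence of cause 1,

$$
Q_{A1}(s)=\int_s^tZ_A(u)\,dF_1(u|A,W),
$$

so their version moves $Z_A$ outside this integral. The two versions agree if treatment does not affect the competing hazard, as in all the simulations of MS. In general the printed version disagrees with their own formula (10), and it is neither an influence function nor multiply robust. Appendix A.5 gives an example.

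### 3.1 Robustness

Given an estimator $G_n$ of $G$, the one-step estimator is

$$
\hat\delta_{1e}(t,1)=n^{-1}\sum_{i=1}^n\{U_{11}(D_i,G_n)-U_{01}(D_i,G_n)\}. \tag{12}
$$

Its robustness is the following property of $U$.

**Theorem 2.** *Let $P\in\mathcal M$. Suppose that the working value $G^*$ is correct in components (i) and (ii), or in (i), (iii) and (iv), or in (ii), (iii) and (iv). Then*

$$
E\{U(D,G^*)\mid W\}=P_1(t,a_1,a_2,W).
$$

*Hence $(U_{11}-U_{01})(D,G^*)$ has mean $\delta_1(t,1)$ whenever it is integrable. Without censoring, any two of (i)–(iii) suffice.*

### 3.2 The identity behind both results

Both theorems are consequences of one formula.

**Lemma.** *For every $P\in\mathcal M$ and every working value $G^*$,*

$$
E\{U(D,G^*)\mid W\}-V(0)=\sum_{j=1}^2\int_0^t c_j^*\,(\omega_j^*-\omega_j)\,y_j\;d(H_j-H_j^*). \tag{13}
$$

For each cause, the bias is the error in the weight integrated against the error in the hazard.

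## 4 Large sample properties

Suppose that $G_n$ has a limit $G^*$ satisfying the conditions of Theorem 2, including integrability. By the law of large numbers, (12) is consistent provided that replacing $G_n$ by $G^*$ changes it by $o_p(1)$. MS leave this last step implicit. The following sufficient condition allows step functions, such as Breslow estimators, and needs no sample splitting.

Let $\|G_n-G^*\|(w)$ be the supremum of the absolute differences over the four components, both arms and $s\le t$, at covariate value $w$.

**Proposition.** *Let $G^*$ satisfy one of the three conditions of Theorem 2. Let the cumulative hazards in $G_n$ be nondecreasing, right-continuous and zero at time zero. Suppose that, for some constant $B$, all cumulative hazards at $t$ and all inverse propensities are at most $B$, both for $G^*$ and, with probability tending to one, for $G_n$. If $n^{-1}\sum_i\|G_n-G^*\|(W_i)\to0$ in probability, then $\hat\delta_{1e}(t,1)\to\delta_1(t,1)$ in probability.*

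The proof is in Appendix A.6.

## 5 The separable indirect effect

The theorems and the proposition apply equally to $U_{01}-U_{00}$. The efficient influence function of the indirect effect is therefore

$$
\sum_{j=1}^2\int_0^t\frac{h_j^I(s)}{K_C(s|A,W)}\,dM_j(s)+P_1(t,0,1,W)-P_1(t,0,0,W)-(\theta_{01}-\theta_{00}),
$$

where

$$
h_1^I=\frac{1-A}{\pi(0|W)}\Big(Z_0-1-\frac{Q_{01}-Q_{00}}{S_0}\Big),\qquad h_2^I=-\gamma\,\frac{Q_{0A}}{S_A}.
$$

These coefficients should replace those in Section 5 of MS, which contain the substitution described above and have the opposite sign on the term $Q_{01}$.

## 6 Concluding remarks

Efficiency and robustness are two readings of the bias formula (13). Robustness holds because one factor in each product vanishes. Efficiency holds because both factors are of order $v$ along a submodel. Censoring and treatment assignment enter only through the at-risk probabilities $y_j$, so they need no separate treatment.

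The weights in (13) are always multiplied by these at-risk probabilities. This is why the remainder in (7) has a bound that is free of $P$, and why Theorem 1 needs no uniform positivity. We have not revisited the other topics in MS, such as the asymptotic distribution of the Cox plug-in estimator and variance estimation.

## References

Breum, M. S., Munch, A., Gerds, T. A. and Martinussen, T. (2024). Estimation of separable direct and indirect effects in a continuous-time illness-death model. *Lifetime Data Analysis*, 30, 143–180.

Deng, Y., Wang, Y., Zhan, X. and Zhou, X.-H. (2023). Separable pathway effects of semi-competing risks using multi-state models. arXiv:2306.15947.

Deng, Y., Wei, H., Zeng, D., Song, R. and Zhou, X.-H. (2026a). Estimating treatment effects through intermediate-event pathways with multi-state data. arXiv:2608.22608.

Deng, Y., Gilbert, P., Fong, Y. and Zhang, B. (2026b). Causal mediation analysis for a time-to-event endpoint in the presence of competing events. arXiv:2611.13327.

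Gill, R. D. and Johansen, S. (1990). A survey of product-integration with a view toward application in survival analysis. *Annals of Statistics*, 18, 1501–1555.

Kennedy, E. H., Balakrishnan, S. and Wasserman, L. (2023). Semiparametric counterfactual density estimation. *Biometrika*, 110, 875–896.

Lu, X. and Tsiatis, A. A. (2008). Improving the efficiency of the log-rank test using auxiliary covariates. *Biometrika*, 95, 679–694.

Martin, A., Díaz, I. and Santacatterina, M. (2026). Efficient transport and generalization of survival treatment effects. arXiv:2609.18764.

Martinussen, T. and Stensrud, M. J. (2020). Estimation of separable direct and indirect effects in continuous time. arXiv:2008.13126. Journal version: *Biometrics* (2023), 79, 127–139.

Stensrud, M. J., Young, J. G., Didelez, V., Robins, J. M. and Hernán, M. A. (2022). Separable effects for causal inference in the presence of competing events. *Journal of the American Statistical Association*, 117, 175–183.

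Tsiatis, A. A. (1975). A nonidentifiability aspect of the problem of competing risks. *Proceedings of the National Academy of Sciences*, 72, 20–22.

Tsiatis, A. A. (2006). *Semiparametric Theory and Missing Data*. Springer.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Westling, T., Luedtke, A., Gilbert, P. B. and Carone, M. (2024). Inference for treatment-specific survival curves using machine learning. *Journal of the American Statistical Association*, 119, 1541–1553. arXiv:2106.06602.

## Appendix

### A.1 Proof of the identity

Fix $W$. The functions in (4), starred or not, are continuous and of finite variation on $[0,t]$. In particular, $U(D,G^*)$ is bounded given $W$.

By (4), $d(SV)=-S\,dH_1$ and $dV^*=V^*dH^*-dH_1^*$. The product rule gives

$$
d\{S(V^*-V)\}=S\{d(H_1-H_1^*)-V^*d(H-H^*)\}=\sum_j c_j^*\,S\,d(H_j-H_j^*).
$$

Integrate over $[0,t]$. Since $S(0)=1$, $V(t)=V^*(t)=0$ and $S=\omega_jy_j$,

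$$
V(0)-V^*(0)=\sum_j\int_0^t c_j^*\,\omega_j\,y_j\,d(H_j-H_j^*). \tag{14}
$$

On the other hand, (1), (2) and (6) give

$$
E\{U(D,G^*)\mid W\}-V^*(0)=\sum_j\int_0^t c_j^*\,\omega_j^*\,y_j\,d(H_j-H_j^*). \tag{15}
$$

Subtracting (14) from (15) proves (13). ∎

### A.2 Proof of Theorem 1

By (1), (2) and $|c_j|\le1$, we have $E|U-V(0)|\le2E\int_0^tS\,dH\le2$. So $\psi$ is integrable, and (13) with $G^*=G$ gives $E\psi=0$.

By rescaling $v$, assume $|g|\le1$. For $|v|<1$, put $r=(1+|v|)/(1-|v|)$, and mark quantities computed under $P_v$ by a superscript $v$. From (1) and (2),

$$
\frac{y_j^v(s)}{y_j(s)}=\frac{1+vE(g\mid\tilde T\ge s,A=a_j,W)}{1+vE(g\mid W)},
\qquad
\frac{dH_j^v}{dH_j}(s)=\frac{1+v\,g(s,j,a_j,W)}{1+vE(g\mid\tilde T\ge s,A=a_j,W)}.
$$

Both ratios lie in $[1/r,r]$. Hence $|d(H_j^v-H_j)|\le(r-1)\,dH_j$, and both

$$
\omega_j\,y_j^v=e^{-H}\,y_j^v/y_j\qquad\text{and}\qquad\omega_j^v\,y_j^v=e^{-H^v}
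$$

lie between $r^{-1}e^{-rH}$ and $re^{-H/r}$.

The law $P_v$ is equivalent to $P$, so it belongs to $\mathcal M$. Apply (13) with $P_v$ as the true law and $G$ as the working value, and average over $W$ under $P_v$. The left side becomes

$$
E\{U(D,G)(1+vg)\}-\theta(P_v)=\theta(P)+vE(\psi g)-\theta(P_v).
$$

On the right side, use $|c_j|\le1$ and the bounds above, sum over $j$, and substitute $x=H(s)$. This gives

$$
|\theta(P)+vE(\psi g)-\theta(P_v)|\le(r-1)\int_0^\infty\big(re^{-x/r}-r^{-1}e^{-rx}\big)\,dx=(r-1)(r^2-r^{-2}).
$$

The last expression is $O(v^2)$, which proves (7). For a difference of two parameters, (7) follows by subtraction.

Thus $\psi$ is an influence function if it is square-integrable. Conversely, if $\psi'$ is any influence function, then $E\{(\psi-\psi')g\}=0$ for all bounded mean-zero $g$. Taking $g$ to be the sign of $\psi-\psi'$, minus its mean, gives $\psi'=\psi$ almost surely. ∎

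### A.3 Proof of Theorem 2

The $j$th term of (13) vanishes if $H_j^*=H_j$ or $\omega_j^*=\omega_j$. If (i) and (ii) are correct, the first alternative holds for both causes. If (iii), (iv) and one hazard $\Lambda_k$ are correct, the first alternative holds for cause $k$, and by (5) the second holds for the other cause. ∎

### A.4 Agreement with the other two expressions

This subsection only translates between formulas and is not used in the proofs above. All hazards are evaluated at $(A,W)$.

*Formula (10).* Suppose there is no censoring, and put $f=Q_{A1}/S_A$. Then

$$
f(0)=P_1(t,A,1,W),\qquad f(t)=0,\qquad df=f\,d(\Lambda_1+\Lambda_2)-Z_A\,d\Lambda_1.
$$

Since $\int_0^tf\,d(N_1+N_2)=f(T\wedge t)=f(0)+\int_0^tY\,df$, we obtain

$$
\int_0^t(Z_A-f)\,dM_1-\int_0^tf\,dM_2=\int_0^tZ_A\,dN_1-P_1(t,A,1,W).
$$

As $h_1=\gamma(Z_A-f)$ and $h_2=\gamma(Q_{01}/S_A-f)$, this turns (8) into (10).

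*Formula (11).* As in MS, this expression presupposes a censoring hazard throughout follow-up. Set $h_j=0$ after $t$, and let

$$
b=\delta_1(t,1,W)-\delta_1(t,1),\qquad L(s)=b-\sum_j\int_0^sh_j\,d\Lambda_j.
$$

The uncensored version of (8) says that $\tilde\psi=L(T)+h_\epsilon(T)$. On $\{T>s\}$, the difference $\tilde\psi-L(s)$ consists of the uncensored integrals in (8), restricted to times after $s$. These vanish on $\{T\le s\}$ and have mean zero given $(A,W)$, by (1) and (2). Hence $L(s)=E(\tilde\psi\mid T>s,A,W)$.

By the product rule,

$$
\frac{L(\tilde T)}{K_C(\tilde T)}-\int_0^{\tilde T}\frac{L}{K_C}\,d\Lambda_C=b-\sum_j\int_0^{\tilde T}\frac{h_j}{K_C}\,d\Lambda_j.
$$

Add $\Delta h_\epsilon(\tilde T)/K_C(\tilde T)$ to both sides. The left side becomes (11) and the right side becomes (8).

Both equalities hold path by path, and remain true when all quantities are computed from a working value. Theorem 2 therefore applies to each of the three expressions.

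### A.5 The printed martingale representation

Take no covariates, no censoring and $\pi=1/2$, with constant hazard rates $\lambda_1(s|a)=1$ and $\lambda_2(s|a)=a$. Then $Z_0(s)=e^{-s}$. Expression (3) of MS minus our (8) equals

$$
(1-A)\int_0^t\kappa\,d(M_1+M_2),\qquad
\kappa(s)=\frac{2}{S_0(s)}\int_s^t(e^{-s}-e^{-u})\,dF_1(u|0),
$$

and $\kappa>0$ on $[0,t)$. On the event $\{A=0,T>t\}$, which has positive probability, the difference is $-\int_0^t\kappa\,ds\ne0$. By the uniqueness shown in A.2, the printed expression is not an influence function.

Now use the working rate $\lambda_1^*=2$, with all other components correct. The same difference, with $\kappa^*>0$ in place of $\kappa$, has mean $-\tfrac12\int_0^t\kappa^*(s)e^{-s}\,ds\ne0$. The estimating function based on (9) is unbiased by Theorem 2, so the one based on the printed coefficients is biased.

### A.6 Proof of the proposition

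For fixed $D$, the quantity $U(D,G)$ is built from the cumulative hazards and the inverse propensities by finitely many sums, products, exponentials, indefinite Stieltjes integrals and evaluations at a point. Consider right-continuous functions with uniformly bounded supremum norm and total variation. Each of these operations preserves such boundedness and is Lipschitz in the supremum norm. For the integrals, the Lipschitz property follows from integration by parts:

$$
\Big\|\int_0^\cdot f\,dF-\int_0^\cdot \bar f\,d\bar F\Big\|_\infty
\le\|f-\bar f\|_\infty\,\mathrm{TV}(F)+\|F-\bar F\|_\infty\{2\|\bar f\|_\infty+\mathrm{TV}(\bar f)\}.
$$

Also, $x\mapsto1/x$ is Lipschitz on $[1/B,1]$. Hence $U(D,G^*)$ is bounded and, with probability tending to one,

$$
|U(D_i,G_n)-U(D_i,G^*)|\le B'\,\|G_n-G^*\|(W_i)\quad\text{for all }i,
$$

where $B'$ depends only on $B$. Average over $i$, and apply the law of large numbers and Theorem 2. ∎
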